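# How Many Mixture Components Does One Dominating Point Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture importance samplers for Gaussian and Gaussian-copula tails customarily place one component at each dominating point. We ask how many components a single dominating point requires for bounded relative error, when all weights, locations and shapes may be optimized. Let $r$ be the distance to the rare set. For a paraboloid, the best mixture of $K\ge2$ Gaussians has relative second moment of order $\sqrt{\log\cdots\log r}$, with $K-1$ logarithms. Thus $\log^*r+O(1)$ Gaussians are necessary and sufficient, and that many suffice for every convex set. For polynomial boundaries we prove a gap theorem: either one log-concave component is enough, or at least $c\log\log r$ are needed. For nondegenerate polynomials we determine the order of the count from the linear program that gives the structural constant of the set. It is $1$, $\log\log r$, or $(\log r)^k$, where $k$ is the dimension of the optimal face. Finally, the NORTA change of variables can raise the count from one to a power of $r$.

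## 1 INTRODUCTION

We study importance sampling for

$$\alpha:=\mathbb P(Z\in S),$$

where $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $S$ lies at a large distance $r$ from the origin. Tail probabilities of NORTA (Gaussian copula) vectors take this form after a change of variables. The points of $S$ nearest the origin are called *dominating points*. The classical route to logarithmic efficiency is a mixture with one component for each of them (Sadowsky and Bucklew 1990).

Nagaraj, Xu, Pasupathy and Ghosh (2016), henceforth NXPG, examine the stronger requirement of bounded relative error. They describe $S$ near a dominating point by a structural constant $s$, and propose a linear program for computing it when the boundary is polynomial. Their full-information estimator has bounded relative error, but it is biased, since it replaces the cross-sections of $S$ by an asymptotic formula. Their unbiased estimators use one shifted and scaled density per dominating point and lose a power of $r$.

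This suggests a question. Suppose there is only one dominating point and $S$ is completely known. *How many shifted and scaled densities must an importance sampler mix to have bounded relative error?*

### 1.1 Two Natural Families

The first family consists of Gaussian mixtures with arbitrary means and covariances, the usual output of cross-entropy methods. Lorek et al. (2026) give a covariance condition under which such a mixture has finite variance, and note that one broad component can suffice. The use of a broad component as a safeguard is due to Hesterberg (1995); see also Owen and Zhou (2000). These results do not say how the best attainable variance grows with $r$.

The second family consists of mixtures of arbitrary log-concave densities. It contains the exponential, Laplace and mean-shifted proposals of NXPG, together with all their affine images and truncations to convex sets.

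Proposals tailored to the boundary are known to do well. Botev (2017) obtains vanishing relative error for polyhedral tails. Li et al. (2026) and Wang et al. (2026) follow a quadratic approximation of the boundary, and bound the relative error on an event of high probability at a nondegenerate dominating point. We know of no earlier result giving the optimal relative error over either family, or the number of components that one dominating point requires.

### 1.2 Summary and Key Insight

For $S=\{(z_1,y):z_1\ge r+f(y)\}$ the answer is in Table 1. The first three rows cover all nondegenerate polynomials $f$. The optimal value of the NXPG linear program gives the power of $r$ in $\alpha$. The number of components depends instead on the program's vertices and optimal face.

**Table 1.** Number of components needed for bounded relative error.

| Linear program | Example of $f$ | Log-concave | Gaussian |
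|---|---|---|---|
| One vertex | $y_1^2+y_2^4$ | $1$ | $\log^*r+O(1)$ |
| Several vertices, unique optimum | $y_1^6+y_2^8+y_1^4y_2^2$ | $\asymp\log\log r$ | $\asymp\log\log r$ |
| Optimal face of dimension $k\ge1$ | $y_1^6+y_1^2y_2^2+y_2^6$ | $\asymp(\log r)^k$ | $\asymp(\log r)^k$ |
| Value exceeds $s$ in every orthonormal frame | Section 4 | $\ge r^c$ | $\ge r^c$ |

The second example is the set in Example 1 of NXPG. For it, the best mixture of $K$ log-concave densities has relative second moment $r^{1/(24(3^K-1))+o(1)}$, for each fixed $K$.

One principle explains the first three rows. A region of conditional probability $\pi$ tolerates a component whose volume is too large by a factor of about $\pi^{-2}$. If probability decays exponentially away from the bulk, successive components can therefore grow like a tower of exponentials. If it decays like a power along a thin arm, they can grow doubly exponentially. If it is spread evenly over scales, they can grow only geometrically.

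The linear program is the dual form of the Newton polyhedron, whose role in asymptotics is classical (Varchenko 1976). Borinsky (2023) uses Newton polytopes to build samplers in logarithmic coordinates. For singular posteriors, Bhattacharya et al. (2020) show that a mean-field approximation recovers the power in the normalizing constant but can miss its logarithmic factor, an effect related to our third row. The first two rows have a different cause, namely regions of vanishing probability that matter for the second moment.

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 treats Gaussian mixtures, then the gap theorem, then the classification. Section 4 concerns NORTA vectors. Two longer proofs are in the Appendix.

## 2 MIXTURE EFFICIENCY: NOTATION AND DEFINITIONS

Let $\phi$ be the standard Gaussian density and $p=\phi\,\mathbb I_S/\alpha$. A proposal density $q$ gives the estimator $\phi(W)\mathbb I_S(W)/q(W)$ with $W\sim q$. Put

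$$V(q):=\int_S p^2/q.$$

When $V(q)<\infty$, the estimator is unbiased and its squared relative error is $V(q)-1$.

**Definition 1.** $V_{\rm G}(K)$ and $V_{\rm LC}(K)$ are the infima of $V(q)$ over mixtures of at most $K$ Gaussian, respectively log-concave, densities. $K_{\rm G}(b)$ and $K_{\rm LC}(b)$ are the least numbers of components in such a mixture with $V(q)\le b$.

The mixtures may depend on $S$ and $r$ in any way. Bounded relative error corresponds to fixed $b$. All four quantities are invariant under affine changes of coordinates.

We write $\ell=\log r$, $\log^{(j)}$ for the $j$-fold logarithm, and $\log^*r=\min\{j:\log^{(j)}r<1\}$. Volume is $|A|$, and $p(A),q(A)$ are probabilities. Unless stated otherwise, constants, including those implied by $\asymp$, depend only on $d$ and $f$. All statements hold for $r$ beyond a threshold with the same dependence.

**Lemma 1.**

(i) $V(q)\ge p(A)^2/q(A)$ for every measurable $A$ with $p(A)>0$.

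(ii) Suppose $A_1,\dots,A_K$ cover $S$, and call $\gamma_j=\int_{A_j\cap S}p^2/q_j$ the *cost* of $q_j$ on $A_j$. Then some mixture of the $q_j$ has $V\le(\sum_j\sqrt{\gamma_j})^2$.

*Proof.* Part (i) is the Cauchy–Schwarz inequality. For (ii), weights $w_j$ give $V\le\sum\gamma_j/w_j$. Take $w_j\propto\sqrt{\gamma_j}$. ∎

We use three published facts.

* **(F1)** Marginals of log-concave densities are log-concave (Prékopa 1973).
* **(F2)** A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is at most $Ce^{-c|x|}$, with $c,C$ depending only on $n$ (Fresen 2013; Kim and Samworth 2016).
* **(F3)** If $E\subset\mathbb R^n$ is a convex body and $f$ is a polynomial of degree $D\ge1$, then $|E\cap\{|f|\le t\}|\le4n|E|\,(t/\sup_E|f|)^{1/D}$ (Brudnyi and Ganzburg 1973).

## 3 THE GAUSSIAN CONTEXT

### 3.1 Problem Reformulation

#### 3.1.1 Key Assumption and the Linear Program

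Write $z=(z_1,y)$ with $y\in\mathbb R^m$ and $m=d-1\ge1$. We work in the translation regime of NXPG,

$$S=\{(z_1,y):z_1\ge r+f(y)\},\qquad r\to\infty.$$

The following assumption is in force except in Section 3.2.

**Assumption 1.** The function $f$ is a polynomial, $f(0)=0$, and $\inf_{|y|\ge\delta}f(y)>0$ for every $\delta>0$.

Thus $z^*=(r,0)$ is the only dominating point, and $S$ has a supporting hyperplane there. Fix $t_0>0$ such that $f>t_0$ when $|y|\ge1$. The cross-sectional volume $v(t)=|\{f\le t\}|$ satisfies

$$v(t)\sim\eta\,t^s(\log(1/t))^{k'}\qquad(t\to0)\tag{1}$$

for some $\eta,s>0$ and integer $k'\ge0$ (Arnold et al. 1988, Chapter 7).

For an orthogonal matrix $U$, let $\mathcal C_U$ be the set of exponents of the monomials of $f(Uy)$. The linear program of NXPG in this frame is

$$\text{minimize }\sum_i x_i\quad\text{subject to }\langle\nu,x\rangle\ge1\ \text{ for all }\nu\in\mathcal C_U.\tag{LP}$$

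Since $f$ does not vanish identically on any axis, $f(Uy)$ contains a pure power of each variable. The feasible polyhedron therefore lies in $(0,\infty)^m$ and has recession cone $[0,\infty)^m$.

Let $\sigma_U$ be the optimal value and $\sigma=\min_U\sigma_U$. The minimum exists because only finitely many sets $\mathcal C_U$ occur. If $x$ is feasible and $t\le1$, then $f(Uy)\le Ct$ on the box $|y_i|\le t^{x_i}$. Hence

$$v(t)\ge ct^\sigma\ \text{ for small }t,\qquad s\le\sigma\le m.\tag{2}$$

**Definition 2.** The polynomial $f$ is *diagonal* if, in some orthonormal frame, $f(y)\asymp\sum_i|y_i|^{1/a_i}$ on $[-1,1]^m$ for some $a_i>0$. It is *nondegenerate* if $f(y)\asymp\max_{\nu\in\mathcal C_I}|y^\nu|$ on $[-1,1]^m$.

Every positive combination of even monomials is nondegenerate.

#### 3.1.2 The Conditional Density

In the coordinates $\tau=r(z_1-r)$ and $y$,

$$p(\tau,y)=J^{-1}\exp\Big\{-\tau-\frac{\tau^2}{2r^2}-\frac{|y|^2}2\Big\}\,\mathbb I\{\tau\ge rf(y)\}.\tag{3}$$

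Integrating over $1\le\tau\le2$ gives $J\ge c\,v(1/r)$. Conversely, $J\le\int e^{-rf(y)-|y|^2/2}dy\le Cv(1/r)$ by (1). Thus $J\asymp v(1/r)$, and

$$\text{the }y\text{-marginal of }p\text{ is at least }c/v(1/r)\text{ on }\{f\le1/r\}.\tag{4}$$

Let $q_0$ be the mean-shifted Gaussian $N(z^*,I)$. On $S$,

$$p/q_0=(2\pi)^{d/2}\,rJ^{-1}e^{-\tau}.\tag{5}$$

### 3.2 Gaussian Mixtures and the Iterated Logarithm

The first theorem allows corners as well as smooth boundaries.

**Theorem 1.** Let $f$ be measurable, with $f>t_0$ for $|y|\ge1$ and $f(y)\asymp\sum_i|y_i|^{1/a_i}$ on $[-1,1]^m$, where $a_i>0$. Put $\kappa=\frac12+\sum_i(a_i-\frac12)_+$. Then

$$V_{\rm G}(K)\asymp\big(\log^{(K-1)}r\big)^\kappa\qquad\text{uniformly in }2\le K\le\log^*r.$$

Consequently $K_{\rm G}(b)=\log^*r+O(1)$ for each sufficiently large fixed $b$.

*Proof.* Put $s=\sum a_i$ and $u_i=r^{a_i}y_i$. The two integrals following (3) give $J\asymp r^{-s}$. In the coordinates $(\tau,u)$ we therefore have $p\le Ce^{-\tau}$. Also $|u_i|\le C\tau^{a_i}$ on $S\cap\{\tau\le t_0r\}$.

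*Upper bound.* For $1\le L\le t_0r$, let $g_L$ be the centered Gaussian with independent coordinates, with variance $\Lambda L$ for $\tau$ and $\Lambda L^{(2a_i-1)_+}$ for $u_i$. On $S\cap\{\tau\le L\}$,

$$\tau^2/L\le\tau,\qquad u_i^2/L^{(2a_i-1)_+}\le C(1+\tau).$$

For a large constant $\Lambda$ it follows that $g_L\ge cL^{-\kappa}e^{-\tau/2}$ there. The cost of $g_L$ on $\{L'\le\tau\le L\}$ is thus at most

$$CL^\kappa\int_{L'}^\infty\tau^se^{-3\tau/2}d\tau\le CL^\kappa e^{-L'}.\tag{6}$$

Set $L_j=(s+\kappa+2)\log^{(j)}r$ for $1\le j<K$, and $L_K=0$. Use $q_0$ on $\{\tau\ge L_1\}$ and $g_{L_j}$ on $\{L_{j+1}\le\tau\le L_j\}$. By (5) and (6),

$$\gamma_0\le C,\qquad\gamma_j\le C(\log^{(j)}r)^{-2}\ \ (1\le j\le K-2),\qquad\gamma_{K-1}\le C(\log^{(K-1)}r)^\kappa.$$

The sum $\sum_{j\le K-2}1/\log^{(j)}r$ is bounded, because $\log^{(j)}r\ge2\log^{(j+1)}r\ge2$. Lemma 1(ii) gives the upper bound.

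*Lower bound.* For $1\le L\le r$ and a small constant $c_1$, (3) shows that $p\ge ce^{-L}$ on

$$[L/2,L]\times\prod_i[-c_1L^{a_i},c_1L^{a_i}].$$

Pass to the marginal on $\tau$ and those $u_i$ with $a_i>1/2$, and let $n$ be its dimension. The marginal of $p$ is at least $ce^{-L}$ on a box $R_L$ of volume $\asymp L^{\kappa+n/2}$.

Take a mixture $q$ of $K$ Gaussians with $V=V(q)<\infty$. Let $\delta_1\le\dots\le\delta_K$ be the square roots of the determinants of the marginal covariances. The $j$th marginal density is at most $1/\delta_j$, so Lemma 1(i) applied to $R_1$ gives $\delta_1\le CV$. We claim there are constants $\epsilon,B>0$ such that, whenever $\max(1,\log V)\le L\le r$,

$$\delta_1+\dots+\delta_j\le\epsilon L^\kappa\quad\Longrightarrow\quad j<K\ \text{ and }\ \delta_{j+1}\le e^{BL}.\tag{7}$$

Any $A\subset R_L$ with $|A|\ge|R_L|/2$ has $p(A)\ge ce^{-L}$. By Lemma 1(i), $q(A)\ge2e^{-B_0L}$ for a constant $B_0$. Choose $B_1$ so that $\mathbb P(\chi^2_n>B_1L)\le e^{-B_0L}$ for all $L\ge1$.

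Around each of the first $j$ components, take the ellipsoid of Mahalanobis radius $\sqrt{B_1L}$. Their total volume is at most $C\epsilon(B_1L)^{n/2}L^\kappa$, which is below $|R_L|/2$ for small $\epsilon$. Let $A$ be the part of $R_L$ outside them. The first $j$ components contribute at most $e^{-B_0L}$ to $q(A)$. So other components exist, and $|R_L|/\delta_{j+1}\ge e^{-B_0L}$. This proves (7).

Now redefine $L_1=C_1V^{1/\kappa}$ and $L_{j+1}=e^{C_2L_j}$. Choose $C_1$ so that $L_1\ge\max(1,\log V)$ and $\delta_1\le\epsilon L_1^\kappa$. Choose $C_2\ge1$ so that $\epsilon L^\kappa+e^{BL}\le\epsilon e^{\kappa C_2L}$ for all $L\ge1$.

If $L_K\le r$, induction gives the hypothesis of (7) with $j=K$, which is impossible. Hence $L_K>r$. The numbers $M_j=2C_2L_j$ satisfy $M_{j+1}=2C_2e^{M_j/2}\le e^{M_j}$. Therefore $\log^{(K-1)}r\le M_1\le CV^{1/\kappa}$.

For the last assertion, $K=\log^*r$ gives a bounded $V$. Conversely, $V\le b$ forces $\log^{(K-1)}r\le Cb^{1/\kappa}$. ∎

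The construction is not tied to the translation regime.

**Theorem 2.** Let $S$ range over all closed convex sets with nonempty interior at distance $r$ from the origin. With constants depending only on $d$,

$$\sup_SV_{\rm G}(K)\asymp\big(\log^{(K-1)}r\big)^{d/2},\qquad2\le K\le\log^*r.$$

*Proof.* The lower bound is Theorem 1 for the cone $f(y)=\sum|y_i|$.

For the upper bound, let $z^*$ be the dominating point and $G(z)=(|z|^2-r^2)/2$. Convexity gives $G\ge|z-z^*|^2/2$ on $S$. By John's ellipsoid theorem there are affine coordinates $u$, vanishing at $z^*$, in which $S\cap\{G\le1\}$ lies in the unit ball and has volume at least $c$. In these coordinates $p\le Ce^{-G}$.

Suppose $z\in S$ and $G(z)>1$. Choose $\lambda>1$ so that $z'=z^*+(z-z^*)/\lambda$ has $G(z')=1$. Then $|u(z)|\le\lambda$, and $\lambda\le G(z)$ by convexity of $G$. Moreover $|z'-z^*|\ge1/(2r)$, so $\lambda\le2r\sqrt{2G(z)}$. Throughout $S$, therefore,

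$$|u|\le\max(1,G),\qquad|u|^2\le8r^2\max(1,G).$$

Thus $N(0,LI)$ has density at least $cL^{-d/2}e^{-G/2}$ on $S\cap\{G\le L\}$ for $L\ge1$, and $N(0,8r^2I)$ has density at least $cr^{-d}e^{-G/2}$ on $S$. Also $\int_Se^{-G/2}du\le C$. So the first Gaussian costs at most $CL^{d/2}e^{-L'}$ on $\{L'\le G\le L\}$, and the second at most $Cr^de^{-L'}$ on $\{G\ge L'\}$. Repeat the argument following (6), with $G$ in place of $\tau$ and $L_j=(d+2)\log^{(j)}r$. ∎

### 3.3 A Gap for Log-Concave Mixtures

Two lemmas limit what one log-concave component can do. The first says that it can efficiently cover a volume of only about $r^{-\sigma}$ in the cross-section. Its proof is in the Appendix.

**Lemma 2.** There is a constant $\beta$ such that every mixture $q$ of $K$ log-concave densities satisfies

$$r^\sigma v(1/r)\le CK\,V(q)^\beta.$$

The second says that it cannot serve two regions that are far apart.

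**Lemma 3.** Let $u$ be an invertible linear function of $y$, and let $\rho>0$. Call a convex body $\Gamma\subset\mathbb R^m$ a *cell* if the $u$-marginal of $p$ is at least $\rho$ on it. Let $q$ be a mixture of $K$ log-concave densities with $V=V(q)<\infty$. Then a component can be assigned to each cell so that the following holds.

Suppose $\Gamma,\Gamma'$ receive the same component and $|\Gamma'|\le|\Gamma|$. Let $X$ be the distance between their projections on the $u_1$-axis, and $W$ the length of the projection of $\Gamma$. Then

$$\frac XW\le\frac{CK^2V}{(\rho|\Gamma|)^2}\Big(2+\log\frac{|\Gamma|}{|\Gamma'|}\Big).$$

*Proof.* Work with $u$-marginals, using (F1). If $q<\rho^2|\Gamma|/(2V)$ on more than half of $\Gamma$, that subset violates Lemma 1(i). So some weighted component $g=w_jq_j$ satisfies

$$g\ge\lambda:=\frac{\rho^2|\Gamma|}{2KV}$$

on a set $A\subset\Gamma$ with $|A|\ge|\Gamma|/(2K)$. Assign this component to $\Gamma$.

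If it is also assigned to $\Gamma'$, then $g(u')\ge\lambda|\Gamma'|/|\Gamma|$ at some $u'\in\Gamma'$. Put $\epsilon=(2+\log(|\Gamma|/|\Gamma'|))^{-1}$. By log-concavity, $g\ge\lambda/e$ on

$$A_\theta=(1-\theta)A+\theta u',\qquad0\le\theta\le\epsilon.$$

Each $A_\theta$ has volume at least $2^{-m}|A|$. Its projection lies in an interval of length $W$ whose left endpoint moves with $\theta$ at speed at least $X$. We may assume $X>0$. Taking $\theta$ to be multiples of $W/X$ gives at least $\epsilon X/W$ essentially disjoint sets. Hence

$$1\ge\int g\ge\frac\lambda e\,2^{-m}\,\frac{|\Gamma|}{2K}\,\frac{\epsilon X}W,$$

which is the assertion. ∎

**Theorem 3.** Let Assumption 1 hold.

(i) If $f$ is diagonal, then $V_{\rm LC}(1)\le C$, and Theorem 1 applies with $\kappa=1/2$.

(ii) If $f$ is not diagonal, then for every $K\ge1$,

$$V_{\rm LC}(K)\ge\frac1{2K}\,r^{\exp(-CK)}.$$

In particular, bounded relative error requires at least $c\log\log r$ components.

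(iii) If $s<\sigma$, then $K_{\rm LC}(b)\ge cb^{-\beta}r^{\sigma-s}$.

*Proof.* Part (iii) follows from Lemma 2 and (1).

For (i), $f=O(|y|^2)$ near zero, so all $a_i\le1/2$. In the coordinates of Theorem 1, take

$$q\propto\exp\Big\{-\tau-\epsilon\sum|u_i|\Big\},\qquad\tau\ge0,$$

where $m\epsilon^2=t_0$. On $S\cap\{\tau\le t_0r\}$ we have $|u_i|\le C(1+\sqrt\tau)$, so the cost there is bounded. The remaining cost is at most

$$Cr^se^{-t_0r}\int\exp\Big\{-|y|^2+\epsilon\sqrt r\sum|y_i|\Big\}dy\le Cr^se^{-3t_0r/4}.$$

For (ii), choose a frame with $\sigma_U=\sigma$ and an optimal solution $x^*$ of (LP). Let $f_0$ be the sum of the terms of $f$ with $\langle\nu,x^*\rangle=1$, and put $u_i=r^{x_i^*}y_i$. With $D=\deg f$ and some $\delta>0$,

$$rf(y)=f_0(u)+O\big(r^{-\delta}(1+|u|)^D\big).\tag{8}$$

In particular $f_0\ge0$.

Suppose $f_0$ vanished only at zero. Weighted homogeneity would give $f_0(y)\asymp\sum|y_i|^{1/x_i^*}$, and the other terms of $f$ would be $o(f_0)$ near zero. Then $f$ would be diagonal. So $f_0(w)=0$ for some $w\ne0$, and this is all we use from now on. Relabel so that $w_1\ne0$.

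The curve $(t^{x_i^*}w_i)_{i\le m}$, $t>0$, consists of zeros of $f_0$. Let $w_L$ be its point with $|u_1|=L$, so that $|w_L|$ grows polynomially in $L$. By (8) and the mean value theorem, there is a constant $B\ge1$ such that $rf\le1$ on the ball $\Gamma_L$ with center $w_L$ and radius $L^{-B}$, whenever $2\le L\le r^{1/B}$.

Take a mixture of $K$ log-concave densities with $V<\infty$. By (4) and Lemma 2, these balls are cells with $\rho=c/(KV^\beta)$. If $\Gamma_L$ and $\Gamma_{L'}$ share a component and $L'\ge2L$, then Lemma 3, with $X\ge L'/4$ and $W\le1$, gives

$$L'\le CK^4V^{1+2\beta}L^{2mB}\log L'.$$

Hence $L'\le(KVL)^M$ for a constant $M\ge1$.

Put $L_j=(2KV)^{(3M)^j}$ for $0\le j\le K$. Then $L_j>(KVL_i)^M$ whenever $i<j$. If $L_K\le r^{1/B}$, the $K+1$ cells $\Gamma_{L_j}$ would receive distinct components. Therefore $B(3M)^K\log(2KV)>\log r$, which proves (ii). ∎

### 3.4 Reading the Count from the Linear Program

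For nondegenerate boundaries we can determine the whole trade-off between components and variance. The proof is in the Appendix.

**Theorem 4.** Let $f$ be nondegenerate. Let $\mathcal P$ be the feasible polyhedron of (LP) for $U=I$, and let $k$ be the dimension of its optimal face.

(i) If $\mathcal P$ has one vertex, then $f$ is diagonal.

(ii) If $\mathcal P$ has several vertices and $k=0$, then

$$K_{\rm LC}(b)\asymp K_{\rm G}(b)\asymp1+\log\frac{\log r}{\log b}.$$

(iii) If $k\ge1$, then

$$K_{\rm LC}(b)\asymp K_{\rm G}(b)\asymp\Big(\frac{\log r}{\log b}\Big)^k.$$

Parts (ii) and (iii) hold uniformly for $b_0\le b\le r$, where $b_0$ is a constant.

Lemma 3 is precise enough to give exact exponents. We illustrate this on the set in Example 1 of NXPG.

**Theorem 5.** Let $f(y)=y_1^6+y_2^8+y_1^4y_2^2$ and $\epsilon_K=1/(24(3^K-1))$. For every $K\ge1$,

$$\frac{c\,r^{\epsilon_K}}{K^2\log r}\le V_{\rm LC}(K)\le CK^2r^{\epsilon_K}.$$

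For each sufficiently large fixed $b$, $K_{\rm LC}(b)\sim\log\log r/\log3$.

*Proof.* The vertices of (LP) are $(3/16,1/8)$, which is optimal, and $(1/6,1/6)$. With $u=(r^{3/16}y_1,r^{1/8}y_2)$ and $R=r^{1/48}$,

$$rf(y)=(u_1/R)^6+u_2^8+u_1^4u_2^2.$$

On $S$ we have $|u_2|\le\min(\tau^{1/8},\sqrt\tau/u_1^2)$. The cross-section at height $\tau$ thus has area at most $C(1+\tau)$, and its part with $|u_1|\ge L\ge1$ has area at most $C\sqrt\tau/L$. For $\tau\ge1$ it contains a fixed square. In the coordinates $(\tau,u)$ it follows that $p\le Ce^{-\tau}$, and that the $u$-marginal is at least $c$ on $\{rf\le1\}$.

*Lower bound.* The rectangles $[L,2L]\times[0,L^{-2}/8]$, for $1\le L\le R/4$, are cells with $\rho=c$. If those indexed by $L$ and $L'\ge4L$ share a component, Lemma 3 gives $L'<\Theta L^3$, where $\Theta=CK^2V\ell\ge4$.

Define $L_0=1$ and $L_{j+1}=\Theta L_j^3$. Since there are only $K$ components, $L_K=\Theta^{(3^K-1)/2}>R/4$. Thus $\Theta\ge r^{\epsilon_K}/4$, which is the lower bound. For fixed $b$ it implies $K_{\rm LC}(b)\ge\log\ell/\log3-O(\log\log\ell)$.

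*Upper bound.* Take $1=L_0\le\dots\le L_K$ with $L_K\ge R$. Use

$$q_j\propto\exp\{-\tau-|u_1|/L_j-L_{j-1}^2|u_2|\},\qquad\tau\ge0,$$

on the region $L_{j-1}\le|u_1|\le L_j$. Drop the lower restriction for $j=1$ and the upper restriction for $j=K$. On the part of $S$ in this region, both $|u_1|/L_j$ and $L_{j-1}^2|u_2|$ are at most $1+\sqrt\tau$. The area bounds then give $\gamma_j\le CL_j/L_{j-1}^3$.

The choice $L_j=r^{\epsilon_K}L_{j-1}^3$ has $L_K=R$ and yields $V\le CK^2r^{\epsilon_K}$. The choice $L_j=4^{3^j+j-1}$ has $\gamma_j\le C16^{-j}$. It yields $V\le C$ with $K\le\log\ell/\log3+O(1)$. ∎

On this set, the partial-information estimators of NXPG have relative second moment of order $r^{5/16}$. The best exponents with one, two and three log-concave components are $1/48$, $1/192$ and $1/624$.

**Remark 1.** For degenerate polynomials, Theorem 3 decides whether boundedly many components suffice, but we do not determine the order of the count in general. Our lower bounds concern the second moment. They need not persist under the weaker criteria of Chatterjee and Diaconis (2018) or Wang et al. (2026), or for heavy-tailed components.

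## 4 THE NORTA-VECTOR CONTEXT

NXPG treat a NORTA vector by pulling the set back to Gaussian space and building a mixture there. A smooth invertible change of the transverse coordinates preserves $s$. It need not preserve the number of components, because it can bend a thin cross-section.

Let $T(z)=z+z^2+z^3$, which satisfies $T'\ge2/3$. Then $X=(Z_1,T(Z_2),Z_3)$ is a NORTA vector with smooth positive marginal densities. For an integer $n\ge3$, consider the convex set

$$S_x=\{x:x_1\ge r+(x_2-x_3)^2+x_3^{2n}\}.$$

**Theorem 6.** In the original coordinates, one log-concave proposal estimates $\mathbb P(X\in S_x)$ with bounded relative error. In Gaussian space the set has a unique dominating point and a supporting hyperplane. Nevertheless, for each sufficiently large fixed $b$,

$$K_{\rm LC}(b)\asymp K_{\rm G}(b)\asymp r^{1/4-1/(2n)},$$

with constants depending on $b$ and $n$.

*Proof.* In the original space use $\tau=r(x_1-r)$, $u_1=\sqrt r(x_2-x_3)$ and $u_2=r^{1/(2n)}x_3$. The conditional density is at most $Ce^{-\tau}$ and is supported on $u_1^2+u_2^{2n}\le\tau$. So the proposal $\frac14e^{-\tau-|u_1|-|u_2|}$ on $\tau\ge0$ has bounded $V$.

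In Gaussian space, $f(y)=(T(y_1)-y_2)^2+y_2^{2n}$. It satisfies Assumption 1, and $v(t)\asymp t^s$ with $s=1/2+1/(2n)$. It vanishes to order four on the line $y_1=y_2$, and to order two on every other line through zero. In any orthonormal frame, (LP) therefore forces one coordinate to be at least $1/2$ and the other at least $1/4$. Hence $\sigma\ge3/4$, and Theorem 3(iii) gives the lower bound.

For the upper bound, consider $t=2^j/r\le1$, $j\ge0$. On $\{f\le t\}$ we have $|y_1|\le3t^{1/(2n)}$ and $|y_2-T(y_1)|\le\sqrt t$. Cut the range of $y_1$ into intervals of length $t^{1/4}$. On each, $T$ is within $C\sqrt t$ of a tangent line. So $\{f\le t\}$ is covered by at most $Ct^{1/(2n)-1/4}$ parallelograms of area $Ct^{3/4}$.

Multiply each parallelogram by $[0,2^j]$ to obtain a parallelepiped $B$, and choose a Gaussian with density at least $c/|B|$ on it. Use this Gaussian on the part of $B$ with $\tau\ge2^{j-1}$, or on all of $B$ if $j=0$. By (3), the square roots of the costs at level $j$ sum to at most $C2^{j(1+s)}e^{-2^{j-1}}$, which is summable. By (5), $q_0$ has bounded cost on $\{\tau\ge r/2\}$. The total number of components is $O(r^{1/4-1/(2n)})$, and Lemma 1(ii) finishes the proof. ∎

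## 5 Appendix

**Proof of Lemma 2.** We first show that every ellipsoid $E\subset\mathbb R^m$ satisfies

$$\sup_Ef\ge c\min(1,|E|)^{1/\sigma}.\tag{9}$$

The device of testing all orthonormal frames is in the spirit of the Hilbert–Mumford criterion. See Gressman (2019) for related uses of invariant theory in analysis.

If $E$ leaves the unit ball, then $\sup_Ef>t_0$. Otherwise $E$ has center $y_0$ with $|y_0|\le1$, axes given by an orthogonal matrix $U$, and semiaxes $R_i\le1$. Write $f(y_0+Uy)=\sum a_\nu(y_0,U)y^\nu$. Equivalence of norms on polynomials of degree at most $D=\deg f$ gives

$$\sup_Ef\ge c\max_\nu|a_\nu(y_0,U)|R^\nu.$$

Near a pair $(y_0,U)$ with $y_0\ne0$, the constant coefficient is bounded below. Near a pair $(0,U_0)$, every $|a_\nu|$ with $\nu\in\mathcal C_{U_0}$ is bounded below. In the latter case put $\theta=\max_{\nu\in\mathcal C_{U_0}}R^\nu$. If $\theta<1$, then $x_i=\log R_i/\log\theta$ is feasible for (LP) in the frame $U_0$, so $\prod R_i\le\theta^\sigma$. This inequality is trivial if $\theta=1$. Compactness of the set of pairs $(y_0,U)$ now gives (9).

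Let $\Omega=\{f\le1/r\}$ and $N=r^\sigma|\Omega|/K$. Let $Y_j$ have the $y$-marginal of component $j$, and let $E_j$ be its ellipsoid of Mahalanobis radius $\lambda$. By Chebyshev's inequality, $\mathbb P(Y_j\notin E_j)\le m/\lambda^2$. By (F1) and (F2), the density of $Y_j$ is at most $C\lambda^m/|E_j|$.

Remove from $\Omega$ all $E_j$ with $|E_j|\le|\Omega|/(2K)$, and call the remainder $A$. By (4), $p(A)\ge c$. For each of the other ellipsoids, (9) and (F3) give $|E_j\cap\Omega|\le C|E_j|N^{-1/(\sigma D)}$. Consequently

$$q(A)\le m\lambda^{-2}+C\lambda^mN^{-1/(\sigma D)}.$$

Take $\lambda^{m+2}=N^{1/(\sigma D)}$. Lemma 1(i) gives $N\le CV(q)^\beta$ with $\beta=(m+2)\sigma D/2$. ∎

**Proof of Theorem 4.** If $\mathcal P$ has a single vertex $x^*$, then $\mathcal P=x^*+[0,\infty)^m$. Each facet $x_i=x_i^*$ comes from a constraint, so $y_i^{1/x_i^*}$ occurs in $f$. Every monomial of $f$ is at most $\max_i|y_i|^{1/x_i^*}$ in absolute value on $[-1,1]^m$. This proves (i).

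*Logarithmic coordinates.* Let $F$ be the optimal face, a bounded polytope of dimension $k$. Hoffman's (1952) error bound gives

$$\sum x_i\ge\sigma_I+c\operatorname{dist}(x,F)\qquad(x\in\mathcal P).$$

Put $\xi_i=-\log|y_i|$. On $S\cap\{\tau\le t_0r\}$, nondegeneracy implies

$$\xi+\big(C+\log(1+\tau)\big)(1,\dots,1)\in\ell\mathcal P.$$

Combining the two displays, we obtain on this set

$$\prod|y_i|\le C(1+\tau)^C\,r^{-\sigma_I}e^{-c\operatorname{dist}(\xi,\ell F)}.\tag{10}$$

Taking $\tau=1$ and integrating in $\xi$ gives $v(1/r)\le Cr^{-\sigma_I}\ell^k$.

Conversely, for a large constant $C_1$ we have $f\le1/r$ whenever $\xi$ lies in

$$\Xi:=\ell F+[C_1,C_1+1]^m.$$

This set has volume $\asymp\ell^k$, and $\prod|y_i|\asymp r^{-\sigma_I}$ on it. We recover the classical estimate $v(1/r)\asymp r^{-\sigma_I}\ell^k$. By (2), $\sigma_I=\sigma$.

*Lower bound in (ii).* Let $x^*$ be the optimum and $f_0$ as in (8). If $f_0$ vanished only at zero, it would contain every pure power $y_i^{1/x_i^*}$, and $\mathcal P$ would have one vertex. So $f_0$ has a nonzero root, and the proof of Theorem 3(ii) applies. If $V\le b$ and $b\ge2$, it gives

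$$\ell\le e^{CK}\log(2Kb)\le e^{C'K}\log b,$$

as required.

*Lower bound in (iii).* Let $Y$ be a real log-concave variable with standard deviation $\varsigma$, and put $R=(\mathbb EY^2)^{1/2}$. Its density on $[-R/2,R/2]$ is at most $C/R$. This is immediate from (F2) if $\varsigma\ge R/2$. Otherwise the interval is at distance at least $R/3$ from the mean, and (F2) gives the bound $C\varsigma^{-1}e^{-cR/\varsigma}\le C/R$. Together with Markov's inequality, this yields

$$\mathbb P\big(\big|\log|Y|-\log R\big|>h\big)\le Ce^{-h},\qquad h\ge1.$$

By (F1), each component therefore puts all but $Ce^{-h}$ of its mass in a cube of side $2h$ in $\xi$-space. Such a cube meets $\Xi$ in volume at most $Ch^k$. By (4), the density of $\xi$ under $p$ is at least $c\ell^{-k}$ on $\Xi$.

Take $h=c_2\ell K^{-1/k}$ with $c_2$ small. If $h\ge1$, the part of $\Xi$ outside the $K$ cubes has $p$-probability at least $c$ and $q$-probability at most $Ce^{-h}$. Lemma 1(i) gives $b\ge ce^h$. Whether or not $h\ge1$, we conclude that $h\le C\log b$. This is the lower bound.

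*Upper bounds.* Put $\zeta=(-\log\tau,\xi)\in\mathbb R^d$ and $\Delta=\operatorname{dist}(\zeta,\{0\}\times\ell F)$. The Jacobian is $\omega=\tau\prod|y_i|$. Since $\tau(1+\tau)^Ce^{-\tau}\le C'e^{-|\log\tau|}$, (3) and (10) give

$$p\,\omega\le C\ell^{-k}e^{-c_3\Delta}\qquad\text{on }\{\tau\le t_0r\}.\tag{11}$$

Consider a cube in $\zeta$-space with side $h\ge1$ and lowest corner $\zeta'$. Associate with it the centered Gaussian $g$ in $(\tau,y)$ that has independent coordinates and standard deviations $e^{-\zeta'_i}$. On the preimage of the cube, $g\omega\ge ce^{-dh}$. On the part of this preimage with $\Delta\ge\Delta_0$ and $\tau\le t_0r$, its cost satisfies

$$\gamma\le Ch^de^{dh}\,\ell^{-2k}e^{-2c_3\Delta_0},\qquad\text{so}\qquad\sqrt\gamma\le C\ell^{-k}e^{dh-c_3\Delta_0}.\tag{12}$$

Set $h_0=(\log b)/(4d)$, which is at least $1$ for large $b_0$. Put $h_j=2^jh_0$ and $H=2(d+1)/c_3$, and let $j_*$ be the first index with $h_{j_*}\ge\ell$. Define shell $0$ by $\Delta\le Hh_0$, and shell $j$ by $Hh_{j-1}\le\Delta\le Hh_j$ for $1\le j\le j_*$.

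Shell $j$ can be covered by $N_j\le C(1+\ell/h_j)^k$ cubes of side $h_j$. By (12), the square roots of their costs sum to at most $Ce^{dh_0}$ for $j=0$, and to at most $Ce^{-h_j}$ for $j\ge1$.

Use $q_0$ on the remainder $A_0=\{\tau>t_0r\}\cup\{\Delta>Hh_{j_*}\}$. Since $\int e^{-c_3\Delta/2}d\zeta\le C\ell^k$, (11) gives

$$\int_{A_0}e^{-\tau}p\le e^{-t_0r}+Cr^{-d-1}.$$

By (2) and (5), $p/q_0\le Cr^de^{-\tau}$, so the cost of $q_0$ on $A_0$ is bounded.

Lemma 1(ii) now yields a Gaussian mixture with $V\le Ce^{2dh_0}=C\sqrt b$, which is at most $b$ for $b\ge b_0$. It has $1+\sum_jN_j$ components. This number is $O(1+\log(\ell/\log b))$ if $k=0$, and $O((\ell/\log b)^k)$ if $k\ge1$. Since $K_{\rm LC}\le K_{\rm G}$, the theorem follows. ∎
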